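# Beyond Tie Counts: The Exact Amount of Prior Knowledge Needed in Lexicographic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a lexicographic bandit, a lower-priority objective matters only when arms tie exactly on the higher ones, and no finite sample can confirm an exact tie. Algorithms that identify the best arm, or keep the regret bounded, are therefore told something in advance, such as the numbers of tied arms or a trade-off parameter. We determine how much they must be told. Call any function of the reward gaps that ignores the labels of the arms a *hint*. For $K\ge2$ arms with distinct mean vectors and $m\ge2$ objectives, the least number of values that a hint must take is, for either task, exactly

$$K+(m-2)\bigl(K-s(K)\bigr),$$

where $s(K)$ is the smallest digit sum of $K$ in a prime base. We give two algorithms. The first is explicit, uses $(m-1)(K-1)+1$ values, and keeps the single-objective regret rate on the top objective. The second attains the minimum. Its sample complexity depends on the distances between the mean vectors, however small the gaps that decide their order. The lower bound turns any successful learner into a method for ordering point configurations continuously.

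## 1 Introduction

A multi-armed bandit learner repeatedly pulls one of $K$ arms and observes a random reward. Its two standard tasks are regret minimization (RM) (Lai and Robbins 1985) and best arm identification (BAI) (Even-Dar et al. 2006). With a scalar reward and a unique best arm, one algorithm can do both without further knowledge of the instance (Degenne et al. 2019).

In a lexicographic bandit the reward has $m$ coordinates, ranked by priority (Hüyük and Tekin 2021). Xue et al. (2025) brought RM and BAI together in this model, with two algorithms that each take an extra input. LexElim-Out is given, for every $i$, the number of arms that tie with the optimal arm on the first $i$ objectives. LexElim-In is given a real parameter $\lambda$ that limits the conflict between objectives.

Some input is needed, because an arbitrarily small perturbation can break a tie and change the optimal arm. However, the tie counts have $\binom{K+m-2}{m-1}$ possible values, and $\lambda$ has infinitely many. Both describe the shape of the instance without referring to any arm by name. This suggests a question:

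*How little can a learner be told about the shape of a lexicographic bandit and still solve it?*

We answer it exactly for all $K$ and $m$. Let $s_p(K)$ be the sum of the base-$p$ digits of $K$, and put

$$s(K)=\min_{p\text{ prime}}s_p(K),\qquad N_*=K+(m-2)\bigl(K-s(K)\bigr).$$

Our contributions are the following.

- **LexElim-Pack** replaces the tie counts by one objective index and one packing number. It is efficient and has gap-dependent bounds for both RM and BAI.
- **LexElim-Min** uses a hint with only $N_*$ values. It exploits large gaps in any objective, without knowing $\lambda$.
- No hint with fewer than $N_*$ values permits BAI or bounded regret, whatever the sample size or computing power. So for $m\ge3$, the hint of LexElim-Pack is optimal exactly when $K$ is a prime power.

| Algorithm | Prior knowledge | Number of values |
|---|---|---|
| LexElim-Out (Xue et al. 2025) | tie counts | $\binom{K+m-2}{m-1}$ |
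| LexElim-In (Xue et al. 2025) | trade-off $\lambda$ | infinite |
| LexElim-Pack (Theorem 1) | an objective and a packing number | $(m-1)(K-1)+1$ |
| LexElim-Min (Theorem 2) | a minimal hint | $N_*$ |
| **Lower bound** (Theorem 3) | any hint | $N_*$ |

*Table 1: Prior knowledge used for RM and BAI in lexicographic bandits.*

## 2 Preliminaries

There are $K\ge2$ arms and $m\ge2$ objectives. Arm $a$ has mean vector $\mu(a)=(\mu^1(a),\dots,\mu^m(a))$. Let $\mathcal X$ be the set of matrices $\mu\in\mathbb R^{K\times m}$ whose rows $\mu(a)$ are pairwise distinct, so that the lexicographic order on the arms is total. The set of instances is $\mathcal M=\mathcal X\cap[0,1]^{K\times m}$. Distances between vectors and between matrices are in the maximum norm unless stated otherwise.

The arms produce independent i.i.d. sequences of reward vectors. Each coordinate of the noise is centered and 1-sub-Gaussian.

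Let $a_*=a_*(\mu)$ be the lexicographically largest arm, and let $\Delta^i(a)=\mu^i(a_*)-\mu^i(a)$. As in Xue et al. (2025), put $\mathcal O_*(0)=[K]$ and

$$\mathcal O_*(i)=\{a:\Delta^1(a)=\dots=\Delta^i(a)=0\},\qquad \mathcal S(i)=\mathcal O_*(i-1)\setminus\mathcal O_*(i).$$

Every $a\in\mathcal S(i)$ has $\Delta^i(a)>0$, which we call its *decisive gap*. The arms that maximize the first objective are the *leaders*, and we write $\mathrm{Lead}(\mu)=\mathcal O_*(1)$. The regret on objective $i$ is $R^i(t)=\sum_{t'\le t}\Delta^i(a_{t'})$.

**Definition 1 (Hint).** A hint with $N$ values is a map $h:\mathcal M\to[N]$ that depends only on the unordered set of gap vectors $\{(\Delta^1(a),\dots,\Delta^m(a)):a\in[K]\}$. Equivalently, $h$ is unchanged when the arms are permuted or a common vector is added to all means.

No regularity of $h$ is assumed. The tie counts $|\mathcal O_*(i)|$ and the least valid $\lambda$ both have this invariance. It excludes messages that simply name the optimal arm.

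**Definition 2 (Success).** An algorithm receives $h(\mu)$ before its first pull. It *solves BAI* at level $\delta$ if, for every $\mu\in\mathcal M$, it stops and outputs $a_*$ with probability at least $1-\delta$. It *has bounded regret* at level $\delta$ if, for every $\mu\in\mathcal M$, with probability at least $1-\delta$ we have $\sup_tR^i(t)<\infty$ for all $i$.

Our algorithms play their output forever after stopping. We write $T(\delta)$ for the number of pulls before they stop.

## 3 Related Work

We review four lines of work.

**Lexicographic bandits.** Hüyük and Tekin (2021) study RM with and without knowledge of the optimal rewards. The closest work is Xue et al. (2025), described above. Xue et al. (2026) give an asymptotically optimal identification algorithm for Gaussian model classes on which the answer is locally constant. The class $\mathcal M$ lacks this property. Our result gives the least number of label-free classes with this property into which $\mathcal M$ can be divided.

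**Prior knowledge in bandits.** Ji et al. (2026) study regret with several optimal arms and adaptation to their number. The preprint arXiv:2612.46213 studies BAI with predictions that may be wrong. These works fix a kind of information and study its effect on rates. We optimize over all kinds of label-free information, in a problem that is unsolvable without it.

**Discrete advice.** Ziegler (2012) studies the least discrete advice that makes a discontinuous real function computable. Our question is a symmetric, statistical version of his. Borsuk–Ulam arguments also give lower bounds for replicable learning (Chase et al. 2024).

**Configuration spaces.** Smale (1987) related root finding to the *Schwarz genus*: the least number of open sets that cover the unordered configurations of $K$ distinct points, such that the points can be ordered continuously on each set. Vassiliev (1988) and Karasev (2009) proved a digit-sum lower bound on it, which we use. The preprints arXiv:2612.29248 and arXiv:2612.34510 recently showed that this bound is sharp, by working one prime at a time in the stable range.

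Our upper bound follows the same general strategy. Its ingredients go back to Özaydin (1987), Klein and Williams (2007), and Avvakumov et al. (2019), and we use the cells of Fox and Neuwirth (1962) and Björner and Ziegler (1992). The genus enters our problem only through instances where all arms are leaders. A hint must handle all leader sets at once, so we prove the upper bound directly. The link between hints and this topology is a fixed-point argument, Lemma 3.

## 4 Algorithms

Both algorithms run in phases $r=1,2,\dots$, with

$$\epsilon_r=2^{-r},\qquad n_r=\left\lceil 8\epsilon_r^{-2}\log(4Kmr^2/\delta)\right\rceil .$$

In phase $r$, $\hat\mu(a)$ is the average of the first $n_r$ rewards of arm $a$.

### 4.1 Warm-up: LexElim-Pack

Let $\Delta_\circ$ be the smallest decisive gap in $\mathcal S(1)\cup\dots\cup\mathcal S(m-1)$, with $\Delta_\circ=\infty$ if this set is empty. Once its estimates are much finer than $\Delta_\circ$, the learner may treat apparent ties as exact. The hint lets it recognize that moment.

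For $j\in[m-1]$, define a pseudometric on the arms by $d^j(a,a)=0$ and

$$d^j(a,b)=\max\{|\mu^j(a)-\mu^j(b)|,\ \Delta^1(a),\ \Delta^1(b)\}\qquad(a\ne b).$$

Let $P^j(\theta)$ be the largest size of a set of arms with pairwise distances at least $\theta$. The last two terms make an arm that is poor on the first objective far from every other arm. Such an arm can be counted without being sampled again.

If $\Delta_\circ=\infty$, the hint is a symbol $\bot$. Otherwise it is $(j,k)$, where $j$ is the first index for which $\mathcal S(j)$ contains an arm with decisive gap $\Delta_\circ$, and $k=P^j(\Delta_\circ)$. That arm is at distance $\Delta_\circ$ from $a_*$, so $2\le k\le K$. The hint therefore ranges over $(m-1)(K-1)+1$ values.

Write $\mathrm{Filter}(\mathcal A,i,\theta)=\{a\in\mathcal A:\max_{b\in\mathcal A}\hat\mu^i(b)-\hat\mu^i(a)\le\theta\}$.

> **Algorithm 1: LexElim-Pack**
>
> Set $\mathcal A=[K]$. Declare the ties *resolved* if the hint is $\bot$. For $r=1,2,\dots$, while $|\mathcal A|>1$:
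>
> 1. Pull each arm of $\mathcal A$ until it has $n_r$ samples.
> 2. If the ties are not resolved:
>    - (a) Set $\mathcal A\leftarrow\mathrm{Filter}(\mathcal A,1,7\epsilon_r)$.
>    - (b) Let $\hat P$ be $K-|\mathcal A|$ plus the largest size of a subset of $\mathcal A$ whose values $\hat\mu^j$ differ pairwise by more than $7\epsilon_r$.
>    - (c) If $\hat P\ge k$, set $\mathcal A\leftarrow\mathrm{Filter}(\mathcal A,i,\epsilon_r)$ for $i=1,\dots,m-1$ in turn, and declare the ties resolved.
> 3. If the ties are now resolved, set $\mathcal A\leftarrow\mathrm{Filter}(\mathcal A,m,\epsilon_r)$.
>
> Output the remaining arm.

Step 2(b) takes one sort and one greedy scan.

**Theorem 1.** *Let $\Gamma(a)=\Delta^1(a)$ for $a\in\mathcal S(1)$, let $\Gamma(a)=\min\{\Delta_\circ,\Delta^i(a)\}$ for $a\in\mathcal S(i)$ with $i\ge2$, and let $\Gamma(a_*)=\min_{a\ne a_*}\Gamma(a)$. Put $\gamma(a)=2049\log\bigl(4Km\log_2^2(16/\Gamma(a))/\delta\bigr)$. With probability at least $1-\delta$, LexElim-Pack outputs $a_*$, and for all $i$ and $t$,*

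$$T(\delta)\le\sum_{a\in[K]}\frac{\gamma(a)}{\Gamma(a)^2},\qquad R^i(t)\le\sum_{\Delta^i(a)>0}\frac{\gamma(a)\,\Delta^i(a)}{\Gamma(a)^2}.$$

**Remark 1.** On the first objective the regret is $\widetilde O(\sum_{\Delta^1(a)>0}1/\Delta^1(a))$, the single-objective rate. On later objectives the bound can exceed the one stated for LexElim-Out, because leaders are sampled until the scale $\Delta_\circ$ is reached. In exchange, the hint has at most $\lceil\log_2(mK)\rceil$ bits. For $m=K$, the tie counts need $\Theta(K)$ bits.

### 4.2 Improved Algorithm: LexElim-Min

For a hint $h$, let $\mathcal M_{c,a}=\{\nu\in\mathcal M:h(\nu)=c,\ a_*(\nu)=a\}$. The second algorithm keeps the arms that are compatible with both the data and the hint.

> **Algorithm 2: LexElim-Min**
>
> Receive $c=h(\mu)$. For $r=1,2,\dots$:
>
> 1. Pull every arm until it has $n_r$ samples.
> 2. Set $\mathcal A=\{a:\operatorname{dist}(\hat\mu,\mathcal M_{c,a})\le\epsilon_r/2\}$.
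> 3. If $|\mathcal A|=1$, stop and output its element.

The work lies in choosing $h$. Let $\operatorname{sep}(\mu)=\min_{a\ne b}\|\mu(a)-\mu(b)\|$.

**Theorem 2.** *There are a hint $h$ with $N_*$ values and a constant $\kappa=\kappa(K,m)\in(0,1/2]$ such that, for all $\mu,\nu\in\mathcal M$,*

$$h(\nu)=h(\mu)\ \text{ and }\ \|\nu-\mu\|\le\kappa\operatorname{sep}(\mu)\quad\Longrightarrow\quad a_*(\nu)=a_*(\mu).\tag{1}$$

*Put $\rho=\kappa\operatorname{sep}(\mu)$. With this hint and with probability at least $1-\delta$, LexElim-Min outputs $a_*$, and for all $i$ and $t$,*

$$R^i(t)\le T(\delta)\le\frac{33K}{\rho^2}\log\frac{4Km\log_2^2(2/\rho)}{\delta}.$$

**Remark 2.** The bound involves neither the decisive gaps nor $\lambda$. It stays bounded as the decisive gaps tend to zero, provided each pair of arms stays apart on some objective. Theorem 2 is an existence result. We give no useful estimate of $\kappa$ and no efficient way to evaluate $h$.

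**Cross-objective acceleration.** The case $K=m=2$ shows the mechanism. Let $b$ be the suboptimal arm, and let the hint say whether $\Delta^2(b)\ge0$. If so, $a_*$ maximizes $\mu^1+\mu^2$. If not, it maximizes $\mu^1-\mu^2$. In both cases the scalar gap is $|\Delta^1(b)|+|\Delta^2(b)|$. This hint has two values, as the tie count does, but it lets the second objective speed up identification.

### 4.3 Lower Bound

**Theorem 3.** *Let the noise be $\mathcal N(0,I_m)$, and let $h$ be a hint with $N$ values. If some algorithm solves BAI, or has bounded regret, at some level $\delta<1/2$, then $N\ge N_*$.*

Theorems 2 and 3 give the main result.

**Corollary 1.** *For every $\delta\in(0,1/2)$, the least number of hint values is $K+(m-2)(K-s(K))$. This holds for BAI, for bounded regret, and for both together.*

**Remark 3.** We have $s(K)\le\log_2(K+1)$, so the hint of LexElim-Pack is within a factor $1+O(\log K/K)$ of optimal. Also, $s(K)=1$ exactly for prime powers. For $m\ge3$ we have $N_*>K$, so a sufficient label-free description takes more values than naming the answer would.

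## 5 Examples

Table 2 evaluates the formulas. Its middle three rows are the problem sizes in the experiments of Xue et al. (2025).

| $K$ | $m$ | Tie counts | LexElim-Pack | Minimum $N_*$ |
|---|---|---|---|---|
| 5 | 3 | 15 | 9 | 9 |
| 6 | 3 | 21 | 11 | 10 |
| 10 | 3 | 55 | 19 | 18 |
| 20 | 3 | 210 | 39 | 38 |
| 30 | 3 | 465 | 59 | 58 |
| 9 | 10 | 24310 | 73 | 73 |
| 10 | 10 | 48620 | 82 | 74 |

*Table 2: Number of hint values.*

## 6 Conclusion and Future Work

We have determined the least label-free prior knowledge that makes a lexicographic bandit solvable. The amount is the same for BAI and for bounded regret, and it depends on the arithmetic of $K$. An explicit hint is nearly optimal for large $K$ and exactly optimal for prime powers.

Two questions remain. One is whether $N_*$ values are compatible with an efficient algorithm and with $1/\kappa$ polynomial in $K$ and $m$. The other is the exact count when suboptimal arms may share a mean vector. Theorems 1 and 3 apply unchanged to that model and settle it for prime powers, but our proof of Theorem 2 uses distinctness.

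## Appendix A: Proof of Theorem 1

Let $\mathcal E$ be the event that, for all $r$ and $a$, the average of the first $n_r$ rewards of $a$ is within $\epsilon_r/2$ of $\mu(a)$.

**Lemma 1.** *The event $\mathcal E$ has probability at least $1-\delta$.*

**Proof.** For one phase, arm and objective, the failure probability is at most $2e^{-n_r\epsilon_r^2/8}\le\delta/(2Kmr^2)$. These terms sum to $\delta\pi^2/12$. ∎

The next lemma shows that the packing number detects the scale $\Delta_\circ$.

**Lemma 2.** *If the hint is $(j,k)$, then $P^j(3\Delta_\circ)<k$.*

**Proof.** Choose $a$ with $d^j(a,a_*)=\Delta_\circ$. Let $B$ be a set of arms with pairwise distances at least $3\Delta_\circ$. By the triangle inequality, at most one element of $B$ is at distance less than $\Delta_\circ$ from $\{a,a_*\}$. Delete that element, if it exists, and insert $a$ and $a_*$. The new set is larger than $B$ and has pairwise distances at least $\Delta_\circ$. ∎

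Assume $\mathcal E$. In phase $r$, every empirical difference between two active arms is then accurate to within $\epsilon_r$.

**The test in Step 2(c) is safe.** Step 2(a) never removes a leader. Any arm that it has removed by phase $r$ has $\Delta^1(a)>6\epsilon_r$. So the arms counted by $\hat P$ have pairwise distances greater than $6\epsilon_r$. If $\hat P\ge k$, then $P^j(6\epsilon_r)\ge k$, and Lemma 2 gives $\Delta_\circ>2\epsilon_r$.

In that case the $i$-th filter of Step 2(c) keeps all of $\mathcal O_*(i)$, whose arms trail the empirical maximum by at most $\epsilon_r$. It removes all of $\mathcal S(i)$, whose arms trail $a_*$ by more than $\epsilon_r$. By induction on $i$, the step ends with $\mathcal A=\mathcal O_*(m-1)$. If the hint is $\bot$, this equality holds from the start. From then on, Step 3 never removes $a_*$.

**The test succeeds in time.** Suppose that $8\epsilon_r<\Delta_\circ$ and the ties are not yet resolved. Step 2(a) removes all of $\mathcal S(1)$, so $d^j(a,b)=|\mu^j(a)-\mu^j(b)|$ on $\mathcal A$. A set attaining $P^j(\Delta_\circ)=k$ has at least $k-(K-|\mathcal A|)$ members in $\mathcal A$. Their empirical values differ pairwise by more than $7\epsilon_r$. Hence $\hat P\ge k$.

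**Counting pulls.** Each $a\ne a_*$ is removed by the end of the first phase with $8\epsilon_r<\Gamma(a)$. For $a\in\mathcal S(1)$, Step 2(a) removes it if it is still active. For the other arms, the ties are resolved by that phase, and Step 2(c) or Step 3 removes them.

Since $\Gamma(a)\le1$, this phase has $\epsilon_r\ge\Gamma(a)/16$. Thus $n_r\le\gamma(a)/\Gamma(a)^2$. The same bound holds for the pulls of $a_*$ before stopping. Summing the pulls, and then their positive contributions to the regret, proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Let $G$ be the group of permutations of $[K]$, and put $M=(m-1)(K-1)$ and $N=N_*$. All maps between topological spaces below are continuous, except for hints.

A *table* is a nonnegative matrix with $K$ columns and at most one positive entry in each row. It *names* arm $a$ if column $a$ has a positive entry. Row $c$ represents the answer of a learner that is told $c$. The group $G$ acts on instances by permuting arms and on tables by permuting columns. A map is *equivariant* if it commutes with the actions.

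We will construct an equivariant assignment of $N$-row tables that names every leader. The proofs of Lemmas 3, 4 and 7 are in Appendix D. The first says that naming all leaders needs no more rows than naming one.

**Lemma 3.** *Let $H$ be a subgroup of $G$ and let $U\subseteq\mathcal X$ be $H$-invariant. Let $w$ be a Lipschitz $H$-equivariant map from $\mathbb R^{K\times m}$ to tables. Suppose that $w$ vanishes outside $U$ and names at least one leader at each point of $U$. Then there is an $H$-equivariant map to tables, with the same number of rows, that names every leader at each point of $U$.*

### Step 1: A finite model of the instances

The *type* of $\mu\in\mathcal X$ records, for each pair of arms $a\ne b$, the first objective $\ell(a,b)$ on which they differ and the sign of that difference. Let $\mathcal T$ be the finite set of types, and let $C_\tau$ be the set of matrices of type $\tau$. A type determines the leaders and the lexicographic order. In particular, $G$ acts freely on $\mathcal T$.

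Write $\sigma\preceq\tau$ if, for every pair of arms, either $\ell_\sigma<\ell_\tau$, or $\ell_\sigma=\ell_\tau$ and the signs agree. This is a partial order. A strict inequality on the first objective in $\tau$ also holds in $\sigma$, so

$$\sigma\preceq\tau\quad\Longrightarrow\quad\mathrm{Lead}(\sigma)\subseteq\mathrm{Lead}(\tau).\tag{2}$$

Let $b_i(\tau)$ be the number of distinct prefixes $(\mu^1(a),\dots,\mu^i(a))$ for $\mu\in C_\tau$. Define

$$\operatorname{rk}\tau=\sum_{i=1}^{m-1}\bigl(K-b_i(\tau)\bigr).$$

Then $|\mathrm{Lead}(\tau)|-1\le\operatorname{rk}\tau\le M$. If $\sigma\prec\tau$, each prefix partition of $\sigma$ refines that of $\tau$, and at least one does so strictly. Hence $\operatorname{rk}\sigma<\operatorname{rk}\tau$.

Let $L$ be the simplicial complex whose simplices are the chains in $\mathcal T$. The vertices of a simplex have distinct ranks, so no nontrivial element of $G$ maps a simplex to itself. For a simplex $\alpha$, let $\mathrm{Lead}(\alpha)$ be the leader set of its least vertex. By (2), passing to a face can only enlarge this set. The rank bounds give

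$$\dim\alpha\le M-|\mathrm{Lead}(\alpha)|+1.\tag{3}$$

For a point $\xi\in L$ with barycentric coordinates $(\xi_\tau)$, let $\mathrm{Lead}(\xi)$ be the leader set of its supporting simplex.

Put $O_\tau=\bigcup_{\sigma\preceq\tau}C_\sigma$ and

$$u_\tau(\mu)=\bigl(\operatorname{dist}(\mu,\mathbb R^{K\times m}\setminus O_\tau)-\operatorname{dist}(\mu,C_\tau)\bigr)_+ .$$

These functions are 2-Lipschitz and vanish outside $O_\tau$. They are unchanged by a common translation of the arms, and $u_{g\tau}(g\mu)=u_\tau(\mu)$.

**Lemma 4.** *The function $u_\tau$ is positive on $C_\tau$. For each $\mu$, the set $\{\tau:u_\tau(\mu)>0\}$ is a chain. There is $\kappa_0=\kappa_0(K,m)>0$ with $\max_\tau u_\tau(\mu)\ge\kappa_0\operatorname{sep}(\mu)$ for all $\mu\in\mathcal X$.*

So $\pi(\mu)=u(\mu)/\|u(\mu)\|_1$ defines an equivariant map $\pi:\mathcal X\to L$. By (2),

$$\mathrm{Lead}(\mu)\subseteq\mathrm{Lead}(\pi(\mu)).\tag{4}$$

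In the other direction, choose points $e(\tau)\in C_\tau$ equivariantly and extend $e$ linearly over $L$. Let $\sigma$ be the least type in the support of $\xi$, and fix a pair of arms. In every type of the support, their difference vanishes before objective $\ell_\sigma$. At $\ell_\sigma$ it either vanishes or has the sign given by $\sigma$. Thus $e(\xi)\in C_\sigma$. So $e:L\to\mathcal X$ is equivariant, and $\mathrm{Lead}(e(\xi))=\mathrm{Lead}(\xi)$.

Let $J$ be the space of $N$-row tables with entries in $[0,1]$. For $I\subseteq[K]$, let

$$J_I=\{w\in J:\max_cw_{c,a}=1\text{ for all }a\in I\}.$$

These are finite cubical complexes, and they shrink as $I$ grows. Call a map $w:L\to J$ *admissible* if $w(\xi)\in J_{\mathrm{Lead}(\xi)}$ for all $\xi$. Our goal is a $G$-equivariant admissible map.

### Step 2: Solutions with less symmetry

**Lemma 5.** *Partition $[K]$ into $q$ blocks, and let $H\le G$ be the subgroup that preserves each block. If $K+(m-2)(K-q)\le N$, there is an $H$-equivariant admissible map.*

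**Proof.** For a block $B$ with at least two arms, apply Step 1 to the submatrix $\mu|_B$. Create one row for each rank $j\in\{0,\dots,(m-1)(|B|-1)\}$. Its entry in column $a\in B$ is the sum of $u_\tau(\mu|_B)$ over the types $\tau$ of rank $j$ whose best arm is $a$. Its other entries are zero. By Lemma 4, each such row has at most one positive entry, and these rows name the best arm of $B$.

For a singleton block, use one constant row that names its arm. The total number of rows is

$$(m-1)(K-q)+q=K+(m-2)(K-q).$$

Pad with zero rows to reach $N$, and replace each entry by its minimum with $\operatorname{sep}(\mu)$. The resulting map is Lipschitz and $H$-equivariant. It vanishes outside $\mathcal X$ and names $a_*$ on $\mathcal X$.

Apply Lemma 3 and compose with $e$. This gives a map $w$ on $L$ that names every arm of $\mathrm{Lead}(\xi)$. For each $a$, the set $\{\xi:a\in\mathrm{Lead}(\xi)\}$ is a compact subcomplex, so $\max_cw_{c,a}$ is bounded away from zero on it. Multiply all entries by a large constant and truncate at 1. ∎

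If $m=2$, a single block already gives a $G$-equivariant admissible map. In Steps 3 and 4 we assume $m\ge3$.

For each prime $p\le K$, use the base-$p$ expansion of $K$ to partition $[K]$ into $s_p(K)$ blocks whose sizes are powers of $p$. Let $H_p$ be the subgroup that preserves each block. Since $s_p(K)\ge s(K)$, Lemma 5 applies to $H_p$.

By Legendre's formula, the exponent of $p$ in both $|G|$ and $|H_p|$ is $(K-s_p(K))/(p-1)$. So $p$ does not divide $[G:H_p]$. All these indices divide $K!$, so their greatest common divisor is 1. Fix integers $z_p$ with

$$\sum_{p\le K}z_p\,[G:H_p]=1.\tag{5}$$

### Step 3: Combining the primes

**Lemma 6.** *There exist a finite $G$-set $\Omega$ whose stabilizers are conjugates of the groups $H_p$, the unit ball $\mathbb D$ of an invariant norm on a finite-dimensional representation of $G$, and an equivariant map $F:L\times\mathbb D\to\mathbb D$, such that:*

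1. *$F(\xi,v)=v$ for all $v\in\partial\mathbb D$;*
2. *the open set $Z=\{(\xi,v):F(\xi,v)\notin\partial\mathbb D\}$ admits a locally constant equivariant map $\omega:Z\to\Omega$.*

**Proof.** Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^K$, with $G$ permuting coordinates. A point that is constant on each block of the $p$-th partition, with different values on different blocks, has stabilizer $H_p$. For each $p$, choose $|z_p|$ orbits of such points in the interior of $\mathbb B$, with all orbits distinct. Give their points the sign of $z_p$, and let $\Omega$ be the union of the orbits. By (5), the signs sum to 1.

Choose disjoint closed balls $\mathbb B_o$, $o\in\Omega$, centered at these points, with a common radius $\varepsilon$ and inside the interior of $\mathbb B$. Let $A_o$ be the identity if $o$ is positive, and the reflection in $(1,\dots,1)^\perp$ otherwise. Both commute with $G$.

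Let $\mathcal F$ be the set of maps $f:\mathbb B\to\mathbb B$ with

$$f(v)=v\ \text{ on }\partial\mathbb B,\qquad f(v)=A_o(v-o)/\varepsilon\ \text{ on each }\mathbb B_o .$$

This set is convex and closed under conjugation by $G$. Call $f\in\mathcal F$ *tight* if it maps $W=\mathbb B\setminus\bigcup_o\operatorname{int}\mathbb B_o$ into $\partial\mathbb B$.

Hopf's extension theorem says that a map from the boundary of a compact connected oriented $K$-manifold to $S^{K-1}$ extends over the manifold if its degree is zero (Guillemin and Pollack 1974, Chapter 3, §6). The prescribed map on $\partial W$ has degree $1-\sum_o\operatorname{sign}(o)=0$. So a tight map exists.

Since $G$ acts freely on $\mathcal T$, we can choose tight maps $f_\tau$ with $f_{g\tau}=gf_\tau g^{-1}$. Let $\bar f\in\mathcal F$ be the average of the conjugates of one of them. For $j=0,\dots,M$, put

$$f_j(\xi,\cdot)=\bar f+\sum_{\operatorname{rk}\tau=j}\frac{\xi_\tau}{\max_\sigma\xi_\sigma}\,(f_\tau-\bar f).$$

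At most one coefficient in the sum is nonzero, so $f_j(\xi,\cdot)\in\mathcal F$. Each $f_j$ is equivariant. For every $\xi$, some coefficient equals 1, so at least one $f_j(\xi,\cdot)$ is tight.

Let $\mathbb D=\mathbb B^{M+1}$, with norm $|v|=\max_j\|v_j\|_2$. Put $F_0(\xi,v)=(f_j(\xi,v_j))_j$ and

$$F(\xi,v)=\begin{cases}F_0(\xi,2v),&|v|\le\tfrac12,\\[2pt](2-2|v|)\,F_0(\xi,v/|v|)+(2|v|-1)\,v/|v|,&|v|\ge\tfrac12.\end{cases}$$

Property 1 is immediate. If $|v|\ge1/2$, any component with $\|v_j\|_2=|v|$ is sent to the unit vector $v_j/|v|$, so $(\xi,v)\notin Z$.

Now let $(\xi,v)\in Z$. No point $2v_j$ lies on a sphere $\partial\mathbb B_o$, since its image would be a unit vector. By tightness, some $2v_j$ lies inside some $\mathbb B_o$. Take the least such $j$, and let $\omega(\xi,v)$ be the corresponding center. This choice is equivariant. It is locally constant because all the points $2v_j$ avoid the spheres. ∎

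### Step 4: A solution with full symmetry

For a finite complex $E$, let $E^\sharp$ be the quotient of $\mathbb D\times E$ that collapses $\{v\}\times E$ to a point $[v]$ for each $v\in\partial\mathbb D$. Let $Q(E)$ be the space of maps $\phi:\mathbb D\to E^\sharp$ with $\phi(v)=[v]$ on $\partial\mathbb D$. We embed $E$ in $Q(E)$ by sending $w$ to the map $v\mapsto[v,w]$.

**Lemma 7.** *For every nonempty $I\subseteq[K]$, the pair $(Q(J_I),J_I)$ is $(2(N-|I|)-1)$-connected.*

**Lemma 8.** *There is a $G$-equivariant admissible map.*

**Proof.** In each orbit of $\Omega$, choose a point $o$ with stabilizer $H_p$, and let $w_o$ be the map from Lemma 5. Define $w_{go}(\xi)=g\,w_o(g^{-1}\xi)$. This is well defined, and each of these maps is admissible. Put

$$\Phi(\xi)(v)=\begin{cases}[F(\xi,v),\,w_{\omega(\xi,v)}(\xi)],&(\xi,v)\in Z,\\ [F(\xi,v)],&(\xi,v)\notin Z.\end{cases}$$

This is jointly continuous on $Z$ because $\omega$ is locally constant. It is continuous at the other points because $J$ is compact and is collapsed over $\partial\mathbb D$.

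Thus $\Phi$ maps $L$ to $Q(J)$, and $\Phi(\alpha)\subseteq Q(J_{\mathrm{Lead}(\alpha)})$ for every simplex $\alpha$. Let $G$ act on $Q(J)$ by $(g\phi)(v)=g\,\phi(g^{-1}v)$. Then $\Phi$ and the embedding $J\subseteq Q(J)$ are equivariant.

We next compare dimensions. We have $s(K)\le K/2$, since $s(K)=1$ for $K\le5$ and $\log_2(K+1)\le K/2$ for $K\ge6$. For a simplex $\alpha$ with $I=\mathrm{Lead}(\alpha)$, inequality (3) gives

$$2(N-|I|)-1-\dim\alpha\ \ge\ 2N-M-K-2\ =\ (m-2)\bigl(K+1-2s(K)\bigr)-1\ \ge\ 0.\tag{6}$$

By induction over the skeleta of $L$, we build an equivariant homotopy $\Psi:L\times[0,1]\to Q(J)$ that starts at $\Phi$ and satisfies

$$\Psi(\alpha\times[0,1])\subseteq Q(J_{\mathrm{Lead}(\alpha)}),\qquad\Psi(\alpha\times\{1\})\subseteq J_{\mathrm{Lead}(\alpha)}.$$

Choose one simplex $\alpha$ from each orbit of $k$-simplices, and let $I=\mathrm{Lead}(\alpha)$. The homotopy is already given on the $k$-disc $(\alpha\times\{0\})\cup(\partial\alpha\times[0,1])$. The leader set of each face contains $I$, so this disc is mapped into $Q(J_I)$ and its boundary into $J_I$.

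By (6) and Lemma 7, this map of the disc can be deformed into $J_I$ within $Q(J_I)$, with its boundary fixed. That deformation extends $\Psi$ over $\alpha\times[0,1]$. Extend to the orbit of $\alpha$ by equivariance. There is no conflict, since simplices have trivial stabilizers.

The map $\Psi(\cdot,1)$ is equivariant and admissible. ∎

### Step 5: The hint and the algorithm

Let $w$ be a $G$-equivariant admissible map, and define

$$h(\mu)=\min\{c\in[N]:w_{c,a_*(\mu)}(\pi(\mu))=1\}.$$

The set is nonempty by (4). The map $h$ is invariant under permutations and common translations, so it is a hint.

Since $L$ is compact, there is $\eta>0$ such that $\|w(\xi)-w(\xi')\|<1$ whenever $\|\xi-\xi'\|_1\le\eta$. By Lemma 4,

$$\|\pi(\mu)-\pi(\nu)\|_1\le\frac{2\|u(\mu)-u(\nu)\|_1}{\|u(\mu)\|_1}\le\frac{4|\mathcal T|\,\|\mu-\nu\|}{\kappa_0\operatorname{sep}(\mu)}.$$

Take $\kappa=\min\{1/2,\ \eta\kappa_0/(4|\mathcal T|)\}$. Suppose that $h(\mu)=h(\nu)=c$ and $\|\mu-\nu\|\le\kappa\operatorname{sep}(\mu)$. Then row $c$ of $w(\pi(\nu))$ is positive at both $a_*(\mu)$ and $a_*(\nu)$. These arms therefore coincide, which proves (1).

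On the event $\mathcal E$ of Lemma 1, the set $\mathcal A$ in LexElim-Min always contains $a_*$. Every $a\in\mathcal A$ satisfies $\operatorname{dist}(\mu,\mathcal M_{c,a})\le\epsilon_r$. By (1), the algorithm stops no later than the first phase with $\epsilon_r<\rho$. That phase has $\epsilon_r\ge\rho/2$, and $T(\delta)\le Kn_r$ gives the stated bound. Each pull before stopping costs at most 1 on each objective, and later pulls cost nothing. ∎

## Appendix C: Proof of Theorem 3

We use the following published result.

**Vassiliev–Karasev bound** (Vassiliev 1988 for $d=2$; Karasev 2009 in general). *Let $d\ge2$. Suppose that the space of unordered sets of $K$ distinct points in $\mathbb R^d$ is covered by $n$ open sets, on each of which the points can be ordered continuously. Then $n\ge(d-1)(K-s_p(K))+1$ for every prime $p$.*

Let $U=\mathcal X\cap(0,1)^{K\times m}$, which is open. We first show that the optimal arm is locally constant within each hint class.

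**Lemma 9.** *Under the assumptions of Theorem 3, every $\mu\in U$ has a neighborhood in which $h(\nu)=h(\mu)$ implies $a_*(\nu)=a_*(\mu)$.*

**Proof.** Bounded regret implies that suboptimal arms are pulled finitely often. Otherwise, take the least $i$ for which an arm of $\mathcal S(i)$ is pulled infinitely often. Earlier layers contribute a bounded amount to $R^i$, and later layers contribute zero. So $R^i(t)\to\infty$.

Let $a=a_*(\mu)$. For BAI, let $E_n$ be the event that the algorithm stops by round $n$ and outputs $a$. For bounded regret, let $E_n$ be the event that arms other than $a$ are pulled at most $n$ times in total. In either case, we can fix $n$ with $\mathbb P_\mu(E_n)>1/2$.

Given the hint, $E_n$ is determined by the algorithm's random seed, the whole reward sequence of $a$, and the first $n$ rewards of each other arm.

Let $h(\nu)=h(\mu)$ and $\|\nu-\mu\|<\varepsilon$. Add $\mu(a)-\nu(a)$ to every row of $\nu$, and call the result $\nu'$. Then $\nu'(a)=\mu(a)$ and $\|\nu'-\mu\|<2\varepsilon$. For small $\varepsilon$ we have $\nu'\in U$, and $\nu'$ has the same hint and optimal arm as $\nu$.

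The laws under $\mu$ and $\nu'$ of the data that determine $E_n$ have KL divergence at most $2nKm\varepsilon^2$. By Pinsker's inequality, $\mathbb P_{\nu'}(E_n)>1/2$ for small $\varepsilon$. So $E_n$ intersects the algorithm's success event under $\nu'$. This forces $a_*(\nu')=a$. ∎

**From a hint to tables.** Let $U_{c,a}=U\cap\mathcal M_{c,a}$. For $\mu\in\mathbb R^{K\times m}$, define

$$w_{c,a}(\mu)=\Bigl(\operatorname{dist}\Bigl(\mu,\ (\mathbb R^{K\times m}\setminus U)\cup\bigcup_{b\ne a}U_{c,b}\Bigr)-\operatorname{dist}(\mu,U_{c,a})\Bigr)_+,$$

with $w_{c,a}=0$ if $U_{c,a}$ is empty.

If $w_{c,a}(\mu)>0$, then $\mu$ is strictly closer to $U_{c,a}$ than to any other $U_{c,b}$. So $w(\mu)$ is a table with $N$ rows. The map $w$ is Lipschitz and equivariant, and it vanishes outside $U$. By Lemma 9, it names $a_*(\mu)$ at every $\mu\in U$.

Lemma 3 now gives an equivariant map to $N$-row tables that names every leader on $U$. Restrict it to the instances with $\mu^1(a)=1/2$ for all $a$. These form the space $Y$ of ordered configurations of $K$ distinct points in $(0,1)^{m-1}\cong\mathbb R^{m-1}$. On $Y$ all arms are leaders, so all are named. Hence $N\ge K$, which proves the theorem for $m=2$.

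**From tables to orderings.** Let $m\ge3$. On $Y$, divide each column by its maximum. For $q\in\{K,\dots,N\}$, let $V_q$ be the set of $y\in Y$ with the following property: for some $\theta\in(0,1)$, exactly $q$ entries of the table exceed $\theta$ and all others are below $\theta$.

The sets $V_q$ are open and $G$-invariant. They also cover $Y$. Indeed, for any $\theta\in(0,1)$ different from all entries, each column has at least one entry above $\theta$ and each row has at most one.

On $V_q$, the set of positions of the $q$ largest entries is well defined and locally constant. Assign to each arm the least row index among these positions in its column. Different arms receive different indices. Sorting by them gives a locally constant ordering of the $K$ points that does not depend on their labels.

So the $N-K+1$ open sets $V_q/G$ satisfy the hypothesis of the Vassiliev–Karasev bound with $d=m-1$. Therefore

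$$N-K+1\ge(m-2)\bigl(K-s(K)\bigr)+1,$$

which is $N\ge N_*$. ∎

## Appendix D: Proof of Technical Lemmas

**Proof of Lemma 3.** Rescale $w$ to be $\tfrac12$-Lipschitz, and put $\psi_a=\max_cw_{c,a}$. Write $\mu=(x,y)$, where $x\in\mathbb R^K$ holds the first objective. By the contraction principle, the equation

$$z=x-\psi(z,y)$$

has a unique solution $z=z(\mu)\in\mathbb R^K$. Comparing the equations at two points gives $\|z(\mu)-z(\mu')\|\le3\|\mu-\mu'\|$. Uniqueness makes $z$ equivariant under $H$. Define $w'(\mu)=w(z(\mu),y)$.

Let $\mu\in U$. Then $(z,y)\in U$. Otherwise $\psi(z,y)=0$, so $z=x$ and $(z,y)=\mu\in U$, a contradiction.

Suppose that some leader $a$ of $\mu$ is not named by $w'(\mu)$. Then $z_a=x_a=\max_bx_b$. Every named arm $b$ has $z_b<x_b\le z_a$. So $w(z,y)$ names no leader of $(z,y)$, contrary to the hypothesis. ∎

**Proof of Lemma 4.** Consider the following open condition on a matrix $\mu$:

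> $(\star)$ For each pair $a\ne b$ and $\ell=\ell_\tau(a,b)$, the difference $\mu^\ell(a)-\mu^\ell(b)$ is nonzero and has the sign given by $\tau$.

It holds on $C_\tau$, and it implies $\mu\in O_\tau$. Hence $u_\tau>0$ on $C_\tau$.

If $\sigma$ and $\tau$ are incomparable, then $C_\sigma$ is disjoint from $O_\tau$. So $u_\tau(\mu)>0$ implies $\operatorname{dist}(\mu,C_\tau)<\operatorname{dist}(\mu,C_\sigma)$. Likewise, $u_\sigma(\mu)>0$ implies the opposite inequality. The two cannot both be positive, which proves the chain property.

For the last claim, let $n=m\binom K2$. There are at most $n$ numbers $|\mu^i(a)-\mu^i(b)|$ with $a\ne b$. So for some $\theta=4^{-k}\operatorname{sep}(\mu)$ with $0\le k\le n$, none of them lies in $[\theta/4,\theta)$. On each objective, "differing by less than $\theta/4$" is then an equivalence relation on the arms.

Replace each entry of $\mu$ by the minimum over its class, and call the result $\nu$. Then $\|\nu-\mu\|<\theta/4$. Since $\theta\le\operatorname{sep}(\mu)$, the rows of $\nu$ are distinct. Let $\tau$ be the type of $\nu$.

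The differences of $\mu$ that appear in $(\star)$ are between different classes. They have absolute value at least $\theta$ and the signs given by $\tau$. So $(\star)$ holds on the open ball of radius $\theta/2$ around $\mu$. Therefore

$$u_\tau(\mu)\ge\theta/2-\theta/4\ge4^{-n-1}\operatorname{sep}(\mu).\qquad∎$$

**Proof of Lemma 7.** We use two classical results.

- The space of $k$-tuples of points with pairwise disjoint supports in a simplex with $N\ge k$ vertices is $(N-k-1)$-connected (Bárány et al. 1981).
- If a CW complex $E$ is $(r-1)$-connected with $r\ge1$, the canonical map $E\to\operatorname{Map}_*(S^n,\Sigma^nE)$ is $(2r-1)$-connected. This is Freudenthal's suspension theorem, applied $n$ times (Hatcher 2002, Corollary 4.24).

Scaling the columns outside $I$ to zero is a deformation retraction of $J_I$. Dividing each remaining column by its sum identifies the retract with the space in the first result, for $k=|I|$. So $E=J_I$ is $(r-1)$-connected, where $r=N-|I|$. Here $r\ge N-K\ge1$, because $m\ge3$.

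Let $n=\dim\mathbb D$, and fix a vertex $w_0$ of $E$. The image of $\mathbb D\times\{w_0\}$ is a contractible subcomplex of $E^\sharp$. Collapsing it gives a homotopy equivalence $E^\sharp\to\Sigma^nE$.

The spaces $Q(E)$ and $\operatorname{Map}_*(S^n,\Sigma^nE)$ are fibers, over corresponding points, of the restriction fibrations $\operatorname{Map}(\mathbb D,\cdot)\to\operatorname{Map}(\partial\mathbb D,\cdot)$ for these two targets. The collapse therefore induces a weak equivalence between them. Its composite with the embedding $E\subseteq Q(E)$ is the canonical map. By the second result, the embedding is $(2r-1)$-connected. ∎
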